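# A Short Proof of the Voter Dichotomy for Nominee Selection in Schulze Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In an election with parties, each party nominates one of its members. POSSIBLE PRESIDENT asks whether a given party has a member who wins for some choice of the other nominees, and NECESSARY PRESIDENT asks whether it has one who wins for every such choice. For Schulze voting in the nonunique-winner model, Cechlárová, Rothe, Schierreich, and Schlotter proved a dichotomy. With two voters, both problems are solvable in linear time. With any fixed larger number of voters, they are NP-complete and coNP-complete, respectively. Parties of size at most two suffice for their hardness results, except that NECESSARY PRESIDENT with an odd number of voters uses size three.

We give a simpler proof of this dichotomy. Its four hardness constructions are replaced by one list of four votes and one lemma, which says that the distinguished candidate wins exactly when the nominees contain a source–target path in a network. One further vote shows that NECESSARY PRESIDENT is coNP-complete for parties of size at most two whenever the number of voters is a constant at least four. For three voters and such parties, we solve it in quasi-polynomial time.

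## 1 Introduction

The outcome of an election can depend on which candidates the parties decide to field. Faliszewski et al. [8] formalized this through the POSSIBLE PRESIDENT and NECESSARY PRESIDENT problems, which they analyzed for plurality voting. Later work treats many other voting rules (see, e.g., Cechlárová and Schlotter [5]) as well as equilibria between the parties [4].

This paper concerns Schulze's rule [13]. Rothe and Woitaschik [12] showed that under this rule the two problems are NP-complete and coNP-complete, respectively, for parties of size at most three. Cechlárová, Rothe, Schierreich, and Schlotter [3] then determined how many voters are needed for hardness. Their main result is as follows.

**Theorem 1** ([3]). *For Schulze voting in the nonunique-winner model:*

1. *With two voters, both problems are solvable in linear time.*
2. *For every fixed number of voters that is at least three, POSSIBLE PRESIDENT is NP-complete, even if all parties have size at most two.*
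3. *For every fixed number of voters that is at least three, NECESSARY PRESIDENT is coNP-complete, even if all parties have size at most three. If the number of voters is even, size at most two suffices.*

The proof in [3] builds and analyzes four preference profiles, one for each problem and each parity of the number of voters. The most involved case is POSSIBLE PRESIDENT with three voters. There, a tournament is built along a path, and two kinds of modifications of the votes insert variable and clause gadgets into it.

### Our Contribution

We prove all of Theorem 1 from a single profile. Its candidates are the edges of a network and four additional candidates. It has four votes, and the three-voter profile is obtained by dropping the last one. Lemma 5 translates winning into the existence of a path in the network, and it is the only step of the hardness proof in which votes are compared. What remains are two short encodings of satisfiability, one by the presence of a path and one by its absence. The only hardness result we import is the variant of 3-SAT also used in [3].

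The ingredients have the following origins.

- Realizing disjoint complete bipartite digraphs by two votes goes back to Erdős and Moser [7]. Dwork et al. [6] and Bachmeier et al. [1] combine such pairs of votes in hardness proofs with few voters.
- Our network for POSSIBLE PRESIDENT is a version of the reduction of Gabow et al. [10] for paths avoiding forbidden pairs. The pairs are made disjoint in the usual way (see Kováč [11]).
- Observation 2, Lemma 3, and the idea of the auxiliary candidates $a,b,c$ come from [3]. So does the logic of the reductions for NECESSARY PRESIDENT; for three voters, our instance is essentially theirs.

The new point is that one profile, with one correctness argument, covers all four cases. Everything taken from [3] is proved again here.

Section 4.4, which is not needed for Theorem 1, examines the exception in its third part. The results of [3] on parameterization by the number of parties are separate from the dichotomy, and we do not revisit them.

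## 2 Preliminaries

### 2.1 Schulze Voting

An *election* $(C,V)$ consists of a candidate set $C$ and a list $V$ of votes. Each vote is a linear order of $C$, written from best to worst. For a set $D\subseteq C$, the sequence $\overrightarrow{D}$ lists $D$ in some fixed order, and $\overleftarrow{D}$ is its reverse.

A vote *opposes* the ordered pair $(x,y)$ if it ranks $y$ above $x$. If exactly $i$ votes oppose $(x,y)$, the *margin* of this pair is $|V|-2i$. The *majority graph* has the pairs of positive margin as its arcs, weighted by their margins. The *strength* of a path is its smallest arc weight. We write $\mathsf{str}(x,y)$ for the largest strength of a path from $x$ to $y$, with value $0$ if no such path exists. Candidate $x$ *wins* if $\mathsf{str}(x,y)\ge \mathsf{str}(y,x)$ for all $y\ne x$, and *loses* otherwise. There may be several winners.

**Observation 2.** *Adding a vote together with its reverse changes no margin. Hence hardness for $\nu$ voters implies hardness for $\nu+2$ voters, with the same party sizes.*

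### 2.2 Possible and Necessary President

The input to both problems is an election $(C,V)$, a partition of $C$ into nonempty *parties*, and a distinguished party $P$. A *nomination* is a set $N\subseteq C$ with exactly one member of each party. It determines the election $(N,V)$, in which the votes are restricted to $N$.

A candidate $p\in P$ is a *possible president* if it wins $(N,V)$ for some nomination $N\ni p$. It is a *necessary president* if it wins $(N,V)$ for every nomination $N\ni p$. The two problems ask whether $P$ contains such a candidate.

Winners can be found in polynomial time: for $w>0$, we have $\mathsf{str}(x,y)\ge w$ exactly when $y$ is reachable from $x$ along arcs of weight at least $w$. Thus POSSIBLE PRESIDENT is in NP. Likewise, NECESSARY PRESIDENT is in coNP, since one losing nomination for each member of $P$ certifies a no-instance.

### 2.3 Directed Graphs

Paths are directed and do not repeat vertices. A *network* is a digraph, possibly with parallel edges, whose vertices are divided into *hubs* $h_0,\dots,h_k$, where $k\ge1$, and *relays* $r_1,\dots,r_n$. Every edge joins a hub and a relay, in either direction. We call the edges *links*, to distinguish them from the arcs of a majority graph. The *source* is $s=h_0$ and the *target* is $t=h_k$.

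A network is a *chain* if for each relay there is an index $j$ such that all links entering the relay come from $h_{j-1}$ and all links leaving it go to $h_j$.

## 3 Two Voters

**Lemma 3.** *With two voters, a candidate $p$ wins if and only if no candidate is above $p$ in both votes.*

*Proof.* The arcs are the pairs that neither vote opposes, so every path descends in the first vote. If $(x,p)$ is an arc, then $\mathsf{str}(x,p)=2$ and $\mathsf{str}(p,x)=0$. If no arc enters $p$, then $\mathsf{str}(x,p)=0$ for all $x\neq p$. ∎

**Theorem 4.** *With two voters, POSSIBLE PRESIDENT and NECESSARY PRESIDENT are solvable in linear time.*

*Proof.* Say that a set $Q$ *blocks* $p\in P$ if all members of $Q$ are above $p$ in both votes. By Lemma 3, $p$ is a possible president exactly when no other party blocks it. It is a necessary president exactly when no singleton $\{x\}$ with $x\notin P$ blocks it. In both cases, we must test the members of $P$ against a family of disjoint sets.

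For each set $Q$ of the family, compute its worst position in each vote. Scan the first vote from the top. During the scan, maintain the minimum $\mu$, initially $\infty$, of the worst second-vote positions of the sets that have been passed completely. When the scan reaches $p\in P$, this candidate is blocked exactly when its position in the second vote exceeds $\mu$. All of this takes $O(|C|)$ time. ∎

## 4 Three or More Voters

We reduce from 2-BALANCED 3-SAT, which is NP-complete by Berman et al. [2]. It asks whether a formula $\varphi=\psi_1\wedge\dots\wedge\psi_m$ is satisfiable, where each clause $\psi_j=\ell_j^1\vee\ell_j^2\vee\ell_j^3$ has three literals, and each variable has exactly two positive and two negative occurrences. By Observation 2, it suffices to treat three and four voters in order to prove Theorem 1.

### 4.1 From Networks to Elections

Given a network, take as candidates its links and four further candidates $p,a,b,c$. For a vertex $u$, let $\mathrm{In}(u)$ and $\mathrm{Out}(u)$ be the sets of links entering and leaving $u$, and define the blocks

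$$B(u)=\overrightarrow{\mathrm{In}(u)}\ \ \overrightarrow{\mathrm{Out}(u)},\qquad \widetilde B(u)=\overleftarrow{\mathrm{In}(u)}\ \ \overleftarrow{\mathrm{Out}(u)}.$$

The votes are

$$\begin{aligned}
v_1:&\quad p\ \ B(r_1)\cdots B(r_n)\ \ a\ \ b\ \ c;\\
v_2:&\quad a\ \ b\ \ c\ \ \widetilde B(r_n)\cdots \widetilde B(r_1)\ \ p;\\
v_3:&\quad c\ \ B(h_k)\ \ a\ \ b\ \ B(h_{k-1})\cdots B(h_1)\ \ p\ \ B(h_0);\\
v_4:&\quad b\ \ c\ \ p\ \ B(h_0)\cdots B(h_k)\ \ a.
\end{aligned}$$

For $k=1$, nothing stands between $b$ and $p$ in $v_3$. Every link has one relay and one hub, so it appears once in each vote. Two facts can be read off the votes.

- **(R)** Votes $v_1$ and $v_2$ both rank a link $e$ above a link $f$ if and only if $e$ enters a relay that $f$ leaves. In particular, they disagree on links with different relays.
- **(H)** Votes $v_3$ and $v_4$ both rank $e$ above $f$ if $e$ enters a hub that $f$ leaves. They disagree on links with different hubs, and $v_3$ prefers the link whose hub has the larger index.

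**Lemma 5.** *Let $V=(v_1,v_2,v_3,v_4)$, or let $V=(v_1,v_2,v_3)$ and assume that the network is a chain. Let $N$ be a set of candidates containing $p,a,b,c$. Then $p$ wins $(N,V)$ if and only if the links in $N$ contain an $s$–$t$ path.*

*Proof.* Suppose first that links $e_1,\dots,e_q\in N$ form an $s$–$t$ path. Consecutive links share only one end, because the path repeats no vertex. Using (R) and (H), we see that each of the following pairs is opposed by just one of the four votes.

| Pair | Opposing vote |
|---|---|
| $(p,e_1)$ and $(e_q,a)$ | $v_2$ |
| $(e_i,e_{i+1})$, meeting at a relay | one of $v_3,v_4$ |
| $(e_i,e_{i+1})$, meeting at a hub | one of $v_1,v_2$ |
| $(a,b)$ | $v_4$ |
| $(b,c)$ | $v_3$ |
| $(c,x)$, where $x$ is $p$ or a link | $v_1$ |

For either choice of $V$, these pairs are therefore arcs of weight at least $|V|-2>0$. Following $p,e_1,\dots,e_q,a,b,c$, and then one more arc if necessary, gives $\mathsf{str}(p,x)\ge|V|-2$ for every $x\in N\setminus\{p\}$. Since $v_1$ ranks $p$ first, $\mathsf{str}(x,p)\le |V|-2$. Hence $p$ wins.

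Now suppose that $N$ contains no $s$–$t$ path. Let $Z$ be the set of hubs reachable from $s$ using links in $N$, so $s\in Z$ and $t\notin Z$. In a chain, $Z=\{h_0,\dots,h_i\}$ for some $i<k$. Let $S$ consist of $p$ and all links in $N$ whose hub lies in $Z$. We claim:

$$\text{every pair }(x,y)\text{ with }x\in S\text{ and }y\in N\setminus S\text{ is opposed by at least two votes of }V.\tag{$*$}$$

If $x=p$ or $y\in\{a,b,c\}$, then $v_2$ and $v_3$ oppose the pair, because $s\in Z$ and $t\notin Z$. Otherwise $x$ and $y$ are links, the hub of $x$ is in $Z$, and the hub of $y$ is not. Then $x$ cannot enter a relay that $y$ leaves, as this would make the hub of $y$ reachable. By (R), one of $v_1,v_2$ opposes $(x,y)$. By (H), so does one of $v_3,v_4$, and in a chain it is $v_3$. This proves $(*)$.

Since $|V|\le4$, no arc leaves $S$, and so $\mathsf{str}(p,c)=0$. But $(c,p)$ is an arc, as only $v_1$ opposes it. Hence $p$ loses. ∎

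In all reductions below, $p,a,b,c$ form singleton parties and $\{p\}$ is distinguished. It remains to specify a network and a partition of its links into parties. Each construction clearly takes polynomial time.

### 4.2 Possible President

**Theorem 6.** *For every fixed number of voters that is at least three, POSSIBLE PRESIDENT is NP-complete, even if all parties have size at most two.*

*Proof.* **Construction.** Take hubs $h_0,\dots,h_m$. For each occurrence $o$ of a literal in a clause $\psi_j$, add a relay $o$ and the links

$$o^-=(h_{j-1},o),\qquad o^+=(o,h_j).$$

This network is a chain. For each variable, with positive occurrences $o_1,o_3$ and negative occurrences $o_2,o_4$, form the parties

$$\{o_1^+,o_2^-\},\quad\{o_2^+,o_3^-\},\quad\{o_3^+,o_4^-\},\quad\{o_4^+,o_1^-\}.$$

**Correctness.** Call an occurrence *open* if both its links are nominated. By Lemma 5, with three or with four voters, $p$ wins exactly when every clause has an open occurrence.

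Given a satisfying assignment, nominate the links of all true occurrences. This picks one member of each party and opens an occurrence in every clause.

Conversely, suppose that every clause has an open occurrence. Any two opposite occurrences of a variable have links in a common party, so they cannot both be open. We can therefore make all open occurrences true, which satisfies $\varphi$. ∎

### 4.3 Necessary President

**Theorem 7.** *For every fixed number of voters that is at least three, NECESSARY PRESIDENT is coNP-complete, even if all parties have size at most three. If the number of voters is even, size at most two suffices.*

*Proof.* **Construction.** Take hubs $s,t$ and one relay for each literal. For each variable $x$, add two links forming the party $\{(s,x),(s,\bar x)\}$. We read the nomination of $(s,\ell)$ as making $\ell$ *false*. The choices of these parties thus correspond to the truth assignments.

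For three voters, add for each clause $\psi_j$ three new links forming the party

$$\{(\ell_j^1,t),\ (\ell_j^2,t),\ (\ell_j^3,t)\}.$$

This network is a chain. The clause *selects* the literal whose link is nominated.

For four voters, add instead a hub $y_j$, a relay $z_j$, and five new links forming the parties

$$\{(\ell_j^1,y_j),\ (\ell_j^2,y_j)\},\qquad\{(y_j,z_j)\},\qquad\{(z_j,t),\ (\ell_j^3,t)\}.$$

The hubs are ordered $s,y_1,\dots,y_m,t$. Here the clause *selects* $\ell_j^3$ if its link $(\ell_j^3,t)$ is nominated. Otherwise it selects the literal whose link to $y_j$ is nominated.

**Correctness.** In both networks, each clause can select any of its literals, independently of the assignment and of the other clauses. The nominated links of a clause lead to $t$ from the selected literal and from no other literal. Every $s$–$t$ path consists of a link $(s,\ell)$ followed by links of a single clause. Thus the nominees contain such a path exactly when some clause selects a false literal.

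It follows that a nomination without an $s$–$t$ path exists if and only if $\varphi$ is satisfiable. By Lemma 5, $p$ is a necessary president if and only if $\varphi$ is unsatisfiable. ∎

Theorems 4, 6, and 7 together prove Theorem 1.

### 4.4 Parties of Size Two for an Odd Number of Voters

The same profile also removes the need for parties of size three once there are at least five voters.

**Theorem 8.** *For every fixed number of voters that is at least four, NECESSARY PRESIDENT is coNP-complete, even if all parties have size at most two.*

*Proof.* By Theorem 7 and Observation 2, only five voters remain to be treated.

**Construction.** Start with the four-voter instance of Theorem 7. Its network is acyclic, so its links can be listed in a sequence $L$ in which every path runs forward. Insert a new candidate $d$, forming a singleton party, directly after $c$ in $v_1,\dots,v_4$. Add the vote

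$$v_5:\quad d\ \ p\ \ L\ \ a\ \ b\ \ c.$$

**Correctness.** It suffices to check that the equivalence in Lemma 5 still holds. Suppose that the nominees contain an $s$–$t$ path $e_1,\dots,e_q$. Among the consecutive pairs of $p,e_1,\dots,e_q,a,b,c,d$, vote $v_5$ opposes only $(c,d)$, which no other vote opposes. Moreover, only $v_1$ opposes $(d,x)$ when $x$ is $p$ or a link. All these pairs thus have margin $3$. Since $v_1$ ranks $p$ first, no arc entering $p$ has weight above $3$, and $p$ wins.

If there is no such path, $(*)$ still holds for $v_1,\dots,v_4$, since these votes place $d$ next to $c$. Arcs leaving $S$ then have weight at most $1$. So $\mathsf{str}(p,d)\le1<3\le\mathsf{str}(d,p)$, and $p$ loses. ∎

The case of three voters is different. The branching below is in the style of the list-partition algorithms of Feder et al. [9].

**Proposition 9.** *With three voters and parties of size at most two, NECESSARY PRESIDENT is solvable in time $|C|^{O(\log|C|)}$.*

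*Proof.* For each $p\in P$, delete the rest of $P$ and test as follows whether some nomination makes $p$ lose. If a candidate $x$ is above $p$ in all votes, then nominating $x$ does so, because paths of strength $3$ descend in every vote.

Otherwise, all arcs entering $p$ have weight $1$. As the majority graph is a tournament, $p$ then loses exactly when some nominee $z$ is unreachable from $p$. Equivalently, the nominees can be labeled *near* and *far* so that $p$ is near, $z$ is far, and no arc goes from a near nominee to a far one.

Try each $z\neq p$. Delete the rest of its party, and label $p$ near and $z$ far. While $f\geq1$ candidates are unlabeled, choose one of them, $x$, with at least $(f-1)/2$ unlabeled out-neighbors. Such a candidate exists by averaging. Branch into two cases:

1. Label $x$ far.
2. Label $x$ and all its unlabeled out-neighbors near.

Consider a solution whose labels agree, on its nominees, with those assigned so far. If it nominates $x$ as a near candidate, it survives in the second branch. Otherwise it survives in the first.

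Once all candidates are labeled, we must choose one member of each party while avoiding every near–far pair that is an arc. This is an instance of 2-SAT, so it is solvable in polynomial time. The search tree has depth at most $|C|$, and each use of the second branch at least halves $f$. Hence it has $|C|^{O(\log|C|)}$ leaves. ∎

## 5 Conclusions and Future Research

All hardness statements in the voter dichotomy of Cechlárová et al. [3] follow from one profile that expresses reachability in a network. Four voters can express it for every network, and three suffice for chains.

For NECESSARY PRESIDENT, parties of size at most two give hardness for every fixed number of voters that is at least four. For three voters, the size bound of three cannot be lowered unless every problem in NP has a quasi-polynomial-time algorithm. We leave open whether the algorithm of Proposition 9 can be replaced by a polynomial-time one.
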